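# On the Ordering of Lower Bounds in Combined Phase 1–Phase 2 Projective Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Todd and Wang that orders the lower bound updates of projective methods for linear programming. For a feasible problem, and from a common iterate and a common finite lower bound, the update of de Ghellinck and Vial is at most that of Anstreicher and Todd, which is at most that of Fraley, and both inequalities can be strict. The proof splits each vector into its null space and row space components. One inequality then becomes an inclusion of feasible regions, and the other follows from a single inner product. No formula for a projection matrix is needed. We also shorten the proof of the companion theorem on search directions.

## 1. Introduction

Karmarkar's projective algorithm [4] starts from a strictly positive feasible point, which is often not available. Combined phase 1–phase 2 methods dispense with such a point by reducing infeasibility while they optimize. They carry a lower bound on the optimal value and try to raise it at each iteration.

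De Ghellinck and Vial [3] raise the bound as long as a certain projection of the vector of ones has all its components less than one. Anstreicher [1] works with an artificial variable, and Todd [6] identified the resulting bound with the value of a relaxation having two constraints. Fraley [2] obtains a bound from another small linear program, without an artificial variable. Todd and Wang [8, Theorem 3.1] proved that, on a feasible problem, each of these three updates is at least as strong as the one before.

The proof in [8], which is the only earlier one we know, compares three problems on the dual side. It first computes the projection matrix of the artificial problem by the Sherman–Morrison formula, and changes variables to relate the second update to the third. It then sets aside a degenerate case and expresses the projection of de Ghellinck and Vial through a rational function of the bound. A lemma of Fraley and a continuity argument determine the sign of this function, so that the first update can be compared with the second through a nonlinear dual problem.

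Our purpose is to show that all these steps can be omitted if one compares the primal relaxations. Write a point as $y+s$, with $y$ in the null space and $s$ in the row space of the constraint matrix, and let $e$ be the vector of ones. The original problem, Fraley's relaxation and the Anstreicher–Todd relaxation then differ in just one constraint, which is respectively

$$
s=0,\qquad e^Ts=0,\qquad e^Ts\le 0 .
$$

Moreover, each feasible solution of the last problem certifies that de Ghellinck and Vial's test fails at its objective value. The only result we use beyond elementary linear algebra is the duality theorem of linear programming, which lets us read each bound from its relaxation.

Section 2 fixes the notation and derives the theorem of [8] on search directions from the Cauchy–Schwarz inequality. Section 3, which does not depend on that theorem, proves the ordering of the bounds and gives an example in which both inequalities are strict. We do not revisit the computational results of [8].

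We end this introduction with the sources of the ingredients. Both theorems are due to Todd and Wang, and our descriptions of the methods of [1, 2, 3, 6] follow theirs. Both relaxations appear in [8], and bounds of this kind go back to Todd and Burrell [7]. The case $s=0$ of our identity (7) is the familiar reason why the test of [3] is valid, and it underlies Fraley's lemma as presented in [8, Lemma 3.3]. What we add is the common description of the relaxations and the use of that identity at points with $s\ne0$.

## 2. The search directions

We consider a linear programming problem in the homogeneous form

$$
\text{(P)}\qquad \min\{c^Tx:\ Ax=0,\ d^Tx=1,\ x\ge0\},
$$

where $A$ has $n+1$ columns. The data are scaled so that the current iterate is $e$, which need not satisfy $Ae=0$. Let $P_M$ be the orthogonal projector onto the null space of a matrix $M$. For real $z$, put

$$
B(z):=\begin{bmatrix}(c-zd)^T\\ A\end{bmatrix},\qquad q(z):=P_{B(z)}\,e. \tag{1}
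$$

When the lower bound is $z$, de Ghellinck and Vial search along $q(z)$.

Anstreicher and Todd work in $\mathbb R^{n+2}$, with

$$
\hat A:=[A,\,-Ae],\qquad
\hat c:=\binom c0,\qquad \hat d:=\binom d0,\qquad
\hat\xi:=\binom 01,\qquad \hat e:=\binom e1 .
$$

Thus $\hat A\hat e=0$, and $\hat\xi$ picks out the artificial variable. With its optimality and feasibility constraints imposed as equations, and without its monotonicity constraint, Todd's direction-finding subproblem is

$$
\text{(DFSP}'\text{)}\qquad
\begin{aligned}
\min\ & \|\hat g\|\\
&\hat A\hat g=0,\qquad \hat e^T\hat g=0,\\
&(\hat c-z\hat d)^T(\hat e+\hat g)=0,\qquad \hat\xi^T(\hat e+\hat g)=0 .
\end{aligned}
$$

**Theorem 2.1** ([8, Theorem 2.1]). *Suppose (DFSP′) is feasible. Then $q:=q(z)$ is nonzero, and the only optimal solution is*

$$
\hat g=\binom{\gamma q-e}{-1},\qquad\text{where }\ \gamma:=\frac{n+2}{e^Tq}.
$$

**Proof.** The constraints say that $\hat e+\hat g=\binom y0$ with $B(z)y=0$ and $e^Ty=n+2$. For such $y$ we have $\|\hat g\|^2=\|y\|^2-(n+2)$ and

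$$
n+2=e^Ty=q^Ty\le\|q\|\,\|y\| .
$$

Hence $q\neq0$, and equality holds exactly when $y$ is a positive multiple of $q$. Since $e^Tq=\|q\|^2>0$, just one such multiple is feasible, namely $\gamma q$. □

For $\lambda>0$ and $\mu:=\lambda/(\lambda+\gamma)$, it follows that $\hat e+\mu\hat g=(1-\mu)\binom{e+\lambda q}{1}$. So, after normalization, each step along $q$ is reproduced by a step along $\hat g$, as in [8, Corollary 2.2].

## 3. The lower bound updates

Let $z_*$ be the optimal value of (P). All methods start from the iterate $e$ and the same finite lower bound $\hat z\le z_*$. We write $z_{GV}$, $z_{AT}$ and $z_F$ for the updates of de Ghellinck and Vial, of Anstreicher and Todd, and of Fraley. They are defined in (6), (4) and (3) below.

**Theorem 3.1** ([8, Theorem 3.1]). *For feasible (P),*

$$
z_{GV}\le z_{AT}\le z_F\le z_* .
$$

*There is a feasible instance with $z_{GV}<z_{AT}<z_F$.*

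We use the duality theorem in the following form [5, Chapter 7]. If $\min\{f^Tx: Mx=b,\ x\ge0\}$ is feasible, then its value equals $\sup\{b^Tv: M^Tv\le f\}$ and is attained when finite. Throughout, $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

Call a pair $(y,s)$ *admissible* if

$$
Ay=0,\qquad d^Ty=1,\qquad s\in\operatorname{range}A^T,\qquad y+s\ge0, \tag{2}
$$

and call $c^Ty$ its *value*. Then (P) minimizes the value over admissible pairs with $s=0$.

We begin with Fraley's update. A subscript $p$ denotes projection onto the null space of $A$. The update is

$$
z_F:=\max\{\hat z,z_{FD}\},\qquad
z_{FD}:=\sup\{z:\ d_pz+(e-e_p)\tau\le c_p\ \text{ for some }\tau\}. \tag{3}
$$

The problem defining $z_{FD}$ is the dual of the relaxation

$$
\text{(FR)}\qquad \min\{c_p^Tx:\ d_p^Tx=1,\ (e-e_p)^Tx=0,\ x\ge0\}.
$$

For the update of Anstreicher and Todd, a subscript $\hat p$ denotes projection onto the null space of $\hat A$, and

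$$
z_{AT}:=\max\{\hat z,z_{ATD}\},\qquad
z_{ATD}:=\sup\{z:\ \hat d_{\hat p}z+\hat\xi_{\hat p}\lambda\le\hat c_{\hat p}\ \text{ for some }\lambda\}. \tag{4}
$$

The problem defining $z_{ATD}$ is the dual of

$$
\text{(ATR)}\qquad \min\{\hat c_{\hat p}^T\hat x:\ \hat d_{\hat p}^T\hat x=1,\ \hat\xi_{\hat p}^T\hat x=0,\ \hat x\ge0\}.
$$

**Lemma 3.2.** *The feasible solutions of (FR) correspond to the admissible pairs with $e^Ts=0$, and those of (ATR) to the admissible pairs with $e^Ts\le0$. Both correspondences preserve values.*

**Proof.** Each $x$ is uniquely $y+s$ with $Ay=0$ and $s\in\operatorname{range}A^T$. Since projectors are symmetric, $c_p^Tx=c^Ty$, $d_p^Tx=d^Ty$ and $(e-e_p)^Tx=e^Ts$. This proves the claim for (FR).

Likewise, $\hat\xi_{\hat p}^T\hat x=0$ says that the last component of $\hat x_{\hat p}$ vanishes, that is, $\hat x_{\hat p}=\binom y0$ with $Ay=0$. The range of $\hat A^T$ consists of the vectors $\binom{s}{-e^Ts}$ with $s\in\operatorname{range}A^T$. So the solutions of $\hat\xi_{\hat p}^T\hat x=0$ are exactly the vectors

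$$
\hat x=\binom y0+\binom{s}{-e^Ts},\qquad Ay=0,\quad s\in\operatorname{range}A^T .
$$

For these, $\hat c_{\hat p}^T\hat x=c^Ty$ and $\hat d_{\hat p}^T\hat x=d^Ty$, while $\hat x\ge0$ means $y+s\ge0$ and $e^Ts\le0$. □

The feasible regions of (P), (FR) and (ATR), viewed as sets of pairs, are therefore nested. If (P) is feasible, all three are nonempty, and duality gives $z_{ATD}\le z_{FD}\le z_*$. Taking maxima with $\hat z$, we obtain

$$
\hat z\le z_{AT}\le z_F\le z_* . \tag{5}
$$

Finally, de Ghellinck and Vial increase $z$ from $\hat z$ as long as the componentwise inequality $q(z)<e$ holds. Their update [8, (26)] is thus

$$
z_{GV}:=\inf\{z\ge\hat z:\ q(z)\not<e\}. \tag{6}
$$

**Lemma 3.3.** *If an admissible pair with $e^Ts\le0$ has value $z$, then $q(z)\not<e$.*

**Proof.** Let $q:=q(z)$. Since $B(z)y=0$, we have $(e-q)^Ty=0$. Since $Aq=0$, we have $q^Ts=0$. Hence

$$
(e-q)^T(y+s)=e^Ts\le0. \tag{7}
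$$

The vector $y+s$ is nonnegative, and it is nonzero because its projection $y$ satisfies $d^Ty=1$. So $e-q$ cannot be strictly positive. □

**Proof of Theorem 3.1.** By convexity, the values of the feasible solutions of (ATR) form an interval. This interval contains a number no greater than $z_{AT}$, because (ATR) either attains the value $z_{ATD}$ or is unbounded below. By (5), it also contains a number no less than $z_{AT}$, namely the value of any feasible solution of (P). Hence it contains $z_{AT}$, and the two lemmas give $q(z_{AT})\not<e$. Thus $z_{GV}\le z_{AT}$ by (6), and (5) supplies the other inequalities.

For strictness, we minimize $x_1$ subject to $x_1+x_2=3$ and $x_1,x_2\ge0$. That is, we take

$$
A=(1,1,-3),\qquad c=(1,0,0)^T,\qquad d=(0,0,1)^T,\qquad \hat z=-1 .
$$

The admissible pairs of value $z$ are

$$
y=(z,\,3-z,\,1)^T,\qquad s=t\,(1,1,-3)^T,\qquad\text{with }\ -t\le z\le3+t,\quad t\le\tfrac13 .
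$$

As $e^Ts=-t$, problem (FR) requires $t=0$ and (ATR) requires $t\ge0$. So $z_F=0$ and $z_{AT}=-\frac13$.

The null space of $B(z)$ is spanned by $y$, and $e^Ty=4$, so $q(z)=4y/\|y\|^2$. For $z\le0$ the second component is the largest. Then $q(z)<e$ means $4(3-z)<2z^2-6z+10$, or $z^2-z-1>0$. Therefore

$$
z_{GV}=\frac{1-\sqrt5}{2}\ <\ z_{AT}=-\frac13\ <\ z_F=0 .\qquad\square
$$

The proof makes no assumption on the rank of $A$ or on the boundedness of the optimal set. It also applies when $c_p=z_0d_p$ for some $z_0$. In that case [8] adopts the convention $z_{GV}=z_0$ in place of (6). The theorem holds under this convention as well, since every admissible pair then has value $z_0$, so that $z_{AT}=z_F=z_*=z_0$ for feasible (P).

To conclude, we note why feasibility is assumed. Let $V_F$ and $V_{AT}$ be the sets of values of the feasible solutions of (FR) and (ATR). Whether or not (P) is feasible, the two lemmas give

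$$
V_F\subseteq V_{AT}\subseteq\{z:\ q(z)\not<e\}.
$$

In ordering the three updates, feasibility serves only to ensure that these sets meet $[\hat z,\infty)$. Todd and Wang give an infeasible example with $z_{GV}>z_F$. There the null space of $A$ is a line, $V_F=V_{AT}$ is a single point, and $\hat z$ is chosen above that point.
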